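# On the Labels Needed to Carry Length Constrained Flows with Arbitrary Link Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we consider how much information traffic must carry if a path length bound is to hold however the flow is decomposed. Traffic carries one of $r$ labels, which nodes may rewrite. A labelled flow is *safe* if every route through its support obeys the bound. We construct networks with $m$ links of unit length and capacity in which safe flows carry only an $O(r/\log m)$ fraction of the Length Constrained Maximum Flow (LCMF). For $m^{-1/12}\le\epsilon\le1/2$, a $1-\epsilon$ fraction needs $\Omega\big(\log m/(\sqrt\epsilon\log(1/\epsilon))\big)$ labels.

We then show that the dependence on $m$ is nearly optimal. With one source, one destination and one additive metric taking arbitrary non-negative real values, $\epsilon^{-O(1)}\log m\,(\log\log m)^3$ labels always carry a $1-\epsilon$ fraction, with no relaxation of the bound. For fixed $\epsilon$, the worst case header size is therefore $(1+o(1))\log_2\log_2m$ bits. The upper bound is an existence result, proved by a fixed point argument.

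## 1 Introduction

Kodialam and Lakshman [9] gave an approximation scheme for LCMF that returns an explicit list of paths. They also explained why link flows alone will not do. Flow balance forgets how far traffic has travelled, so the same link flows can have one decomposition that meets the length bound and another that violates it. We ask how far their path-by-path description can be improved, that is, how little of the identity of a path has to be kept. For fixed accuracy, we determine the number of labels needed up to a factor $O((\log\log m)^3)$.

### Labels in Packet Networks

Suppose that a router sees only a small header field, and splits the traffic with each header value among pairs consisting of an outgoing link and a new header value. A packet may then follow any route that these rules permit, so a delay guarantee must hold for all such routes. A path identifier achieves this with about $\log m$ bits. For integer lengths and a bound $L$, a counter achieves it with about $\log L$ bits. We know of no published bound that is substantially better when the length bound must be met exactly.

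### Real-Valued Metrics

The applications in [9] include fiber distance, signal degradation and loss probability, where the lengths are real numbers. They cannot simply be rounded, because a feasible path may be arbitrarily close to the bound. Scaling them to integers can make $\log L$ polynomial in $m$, and then even a number of labels logarithmic in $L$ is polynomial in $m$. Our upper bound does not depend on the lengths or the capacities.

### Algorithmic Aspects

The primal-dual method of [9] finds one light feasible path for each vector of link weights. We also need only one light path. We show that it is enough to choose the labels so that they depend continuously on the weights and permit some light path. A fixed point then gives one set of labels that carries almost all the flow. This argument does not give a polynomial time algorithm.

## 2 Problem Definition

Let $G=(V,E)$ be a directed network with $m$ links, capacities $u(e)>0$, real lengths $l(e)\ge0$, terminals $s,t$ and a bound $L$. Let $F$ be the LCMF value, the largest flow that can be sent on $s$–$t$ paths of length at most $L$. We assume that $F>0$, that no node is isolated, and that no link enters $s$ or leaves $t$. Paths are simple, walks need not be, and logarithms are to base 2 unless marked.

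A *lift of width $r$* is a directed multigraph with at most $r$ copies of each node and exactly one copy of $s$ and of $t$. Each arc is a copy of a link, has the length of that link, and joins copies of its ends. The copies of a node are its labels. A flow in a lift is *feasible* if the copies of each link $e$ together carry at most $u(e)$. It is *safe* if it is feasible and every $s$–$t$ walk in its support has length at most $L$.

**Labelled LCMF**

**Input.** An LCMF instance and an integer $r\ge1$.

**Output.** The largest value $F_r$ of a safe flow in a lift of width $r$.

### 2.1 One Label is not Enough

Join $k$ stages in series. Each has a link of length 1 and capacity 1 in parallel with a link of length 2 and capacity $k$. Let $L=2k-1$. A path is feasible if it uses some short link, so $F=k$. With one label, the support must omit the long link of some stage, so $F_1=1$.

### 2.2 Two Metrics Need Path Identifiers

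A second constraint on preference costs is also suggested in [9]. Take $k$ unit capacity links from $s$ to $v$ with metric pairs $(i,k+1-i)$, and $k$ such links from $v$ to $t$ with pairs $(k+1-j,j)$. Let both bounds be $k+1$. A path is feasible only if $i=j$, so $r$ labels carry at most $r$ of the $k$ routable units. Our upper bound therefore does not extend to two metrics.

## 3 Some Related Problems

### 3.1 Time-Expanded Networks

For integer lengths, the standard linear program for LCMF records the length travelled so far [1, 11], which gives $F_{L+1}=F$. The distributed algorithms of Haeupler, Hershkowitz and Saranurak [7] likewise store a flow value for every link and remaining length. A basic optimal solution of the path formulation gives $F_m=F$. Recovering feasible paths from link flows alone is NP-hard for general lengths [1].

Fleischer and Skutella [5] condense time-expanded networks to polynomial size by relaxing the time horizon. Boland et al. [2] choose time points separately at each node. A safe flow is essentially a flow in such a partial expansion, with every rounding made conservatively.

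### 3.2 Flows of Small Average Length

A bound on average length can be turned into a bound on maximum length by discarding flow, as in Liu et al. [10]. We use the following form of this idea.

**Lemma 1** *Let $f$ be an $s$–$t$ flow of value $\phi$ and total cost at most $A$, with non-negative arc costs. For every $\lambda>0$ there is an acyclic flow $f'\le f$ of value at least $\phi-A/\lambda$ whose support contains no $s$–$t$ path of cost above $\lambda$.*

**Proof:** Cancel all cycles. While the support contains a path of cost above $\lambda$, remove as much flow along it as possible. Each step empties an arc, and each unit removed lowers the cost by more than $\lambda$. □

## 4 A Lower Bound on the Number of Labels

Let $J\ge4$, $T=2^J$, $a_i=\lfloor T/i\rfloor$ for $1\le i\le T$, and $S=\sum_ia_i$. Then $JT/2\le S\le JT$.

The network $G_J$ has hubs $s=v_0,v_1,\dots,v_T=t$. Consecutive hubs are joined by $T$ disjoint routes, which form a *stage*. Route $i$ has $T+2-a_i$ links of unit length and capacity, and we say that it *saves* $a_i$. Set $L=T(T+2)-S$, so that a path is feasible exactly when it saves at least $S$. There are $m=TL\le T^3$ links.

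The cyclic shifts of $(1,\dots,T)$ give $T$ link disjoint feasible paths, so $F=T$. As in the St. Petersburg game, every binary scale contributes about equally to $S$. We show that $r$ labels can record savings at only $O(r)$ scales.

**Lemma 2** *There is a set $C$ of at most $2r$ real numbers such that $F_r/F\le\sum_id_i/S$. Here $d_i\ge0$ is the largest difference of two elements of $C$, possibly equal, that does not exceed $a_i$.*

**Proof:** Take a safe flow of value $F_r$. For a hub copy $x$ in its support, let $c(x)$ be the least saving of an $s$–$x$ path in the support. Then $c(s)=0$, and safety gives $c(t)\ge S$. If flow moves from $x$ to $y$ along route $i$, then $c(y)-c(x)\le a_i$.

Decompose the flow into paths. Along each, $c$ rises by at least $S$. Hence in some stage the flow-weighted rise is at least $F_rS/T$. Let $C$ consist of the values of $c$ at the two hubs of this stage. Route $i$ carries at most one unit, so it contributes at most $d_i$. □

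**Theorem 3** *In $G_J$ we have $F_r\le96\,rF/\log m$ for every $r$. If $m^{-1/12}\le\epsilon\le1/2$ and $F_r\ge(1-\epsilon)F$, then*
$$r=\Omega\left(\frac{\log m}{\sqrt\epsilon\,\log(1/\epsilon)}\right).$$

**Proof:** Let $g$ range over the gaps between consecutive elements of $C$. If some difference lies in $(2^{k-1},2^k]$, then $\sum_{g\le2^k}g/2^k>1/2$. Summed over all $k$, each gap contributes at most 2 to these expressions. So fewer than $8r$ values of $k$ occur. For each, fewer than $T/2^{k-1}$ routes have $d_i\in(2^{k-1},2^k]$. Hence $\sum_id_i\le16rT$ and $F_r/F\le32r/J$. This proves the first claim, and also the second when $\epsilon>1/480$.

Otherwise let $\alpha=40\epsilon$, so that $T^{-1/4}\le\alpha\le1/12$. Put
$$b_k=\sum_{g\le2^k}\min\{1,\ g/(\alpha2^k)\},\qquad\text{so that}\qquad\sum_kb_k\le2r\,(\log(1/\alpha)+3).$$
Split $C$ into clusters at the gaps exceeding $2^k$. A greedy cover of a cluster by intervals of length $\alpha2^k$ uses at most one more interval than the cluster's contribution to $b_k$. That contribution is at least 1 if the cluster has diameter above $2^{k-1}$. These clusters are thus covered by $2b_k$ intervals. The differences in $(2^{k-1},2^k]$ therefore lie in at most $4b_k^2$ intervals of length $2\alpha2^k$.

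At least $J/3$ integers $k$ satisfy $1/\alpha\le2^k\le\alpha T$. Fix one, put $I=T/2^k$, and consider the routes $I\le i\le4I/3$. There are at least $I/3$ of them, and their values $T/i$ are at least $2^{k-1}/I$ apart.

If $a_i-d_i<\alpha2^k$, then $T/i-d_i<2\alpha2^k$ and $d_i\in(2^{k-1},2^k]$. So $T/i$ lies in one of $4b_k^2$ intervals of length $4\alpha2^k$. This happens for at most $4b_k^2(8\alpha I+1)\le36\alpha b_k^2I$ routes. If $b_k\le1/(15\sqrt\alpha)$, at least $I/6$ routes remain, and they contribute at least $\alpha T/6$ to $\sum_i(a_i-d_i)$.

Different $k$ involve different routes, and $\sum_i(a_i-d_i)\le\epsilon JT$ by Lemma 2. So fewer than $J/6$ of these $k$ have $b_k\le1/(15\sqrt\alpha)$. Thus $\sum_kb_k\ge J/(90\sqrt\alpha)$, and the second claim follows. □

## 5 A Nearly Matching Upper Bound

The construction has three steps. We first find node potentials under which the slack of each flow path is comparable to its total variation. We then arrange that only a few scales of slack need accurate treatment at any node. Finally, we treat one scale with $O(\log m)$ labels for fixed accuracy.

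Fix $\eta\le1/20$ with $1/\eta$ an integer. Walk lengths take finitely many values in any bounded range. We may therefore increase $L$ slightly, without changing which walks are feasible, so that no $s$–$t$ walk has length exactly $L$.

### 5.1 From One Light Path to a Large Flow

Let $W(\phi)=\{w\ge0:\sum_eu(e)w(e)\le\phi\}$. Copies of a link share its weight, and $w(Q)$ is the weight of a walk $Q$.

We use Kakutani's theorem [8]. It states that a correspondence from a non-empty compact convex subset of Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point. The partition of unity step below is the standard one of Browder [3].

**Lemma 4** *Let $Y$ be such a set, and let $\mathcal Q$ be a finite family of $s$–$t$ walks. Suppose each $Q\in\mathcal Q$ is declared* available *on a closed subset of $Y$. Let $\Gamma$ map $Y\times W(\phi)$ to non-empty convex subsets of $Y$ and have closed graph. Suppose that whenever $y\in\Gamma(y,w)$, some $Q$ available at $y$ has $w(Q)<1$. Then for some $y$, the walks available at $y$ carry a feasible flow of value greater than $\phi$.*

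**Proof:** Suppose not. By linear programming duality, each $y$ has a vector $w_y\in W(\phi)$ giving weight at least 1 to every walk available at $y$. No further walk is available near $y$, so $w_y$ has this property throughout a neighborhood of $y$. A partition of unity combines these vectors into a continuous map $w(\cdot)$ such that $w(y)$ has the property at $y$. A fixed point of $y\mapsto\Gamma(y,w(y))$ contradicts the hypothesis. □

### 5.2 Choosing Potentials

Given a potential $\pi$ on the nodes of a lift, with $\pi(s)=0$ and $\pi(t)=L$, an arc $a=(b,b')$ has *reduced length* $\rho(a)=l(a)+\pi(b)-\pi(b')$. The *gain* and *variation* of a walk are
$$g(Q)=-\sum_{a\in Q}\rho(a),\qquad\operatorname{var}(Q)=\sum_{a\in Q}|\rho(a)|.$$
An $s$–$t$ walk has gain $L-l(Q)$, and no cycle has positive gain. The reweighting in the next proof is modelled on Forster's transform [6].

**Lemma 5** *There are a lift $H$ of width $1/\eta$ with at most $m/\eta^2$ arcs, a potential $\pi$, and a feasible flow of value at least $(1-8\eta)F$ on paths $Q$ of $H$ satisfying $\operatorname{var}(Q)\le3g(Q)/\eta$.*

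**Proof:** Let $k^*=1/\eta-7$. The copies $b$ of an inner node have indices $k(b)\in\{0,\dots,k^*\}$, and $k(s)=0$, $k(t)=k^*$. Each link has a copy for every pair of end copies along which the index does not decrease.

Apply Lemma 4 with $\phi=(1-8\eta)F$. Let $Y$ be the set of potentials with values in $[0,L]$. An $s$–$t$ path is available when it satisfies the stated inequality.

Write $P[b,b']$ for the part of a path $P$ between two nodes. For each $s$–$t$ path $P$ of $H$ with $l(P)<L$, let $z_P(w)$ be the positive part of the minimum of the numbers
$$k^*\eta-w(P)\qquad\text{and}\qquad\eta-\big|w(P[s,b])-k(b)\eta\big|\quad(b\text{ an inner node of }P).$$
Call $P$ *positive* if $z_P>0$. Some feasible path of $G$ weighs at most $1-8\eta$, and rounding its prefix weights gives a positive path. So $Z=\sum_Pz_P>0$.

Let $\Gamma(\pi,w)$ be the set of $\pi'\in Y$ minimizing
$$\sum_ac(a)\max\{0,-\rho_{\pi'}(a)\},\qquad c(a)=\sum_{P\ni a}\frac{z_P(w)}{\operatorname{var}_\pi(P)}.$$
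Each denominator is at least $L-l(P)>0$. The objective is continuous, and convex in $\pi'$, so $\Gamma$ has closed graph and non-empty convex values.

Suppose $\pi\in\Gamma(\pi,w)$. Truncating a potential to $[0,L]$ does not increase the objective, so $\pi$ is optimal without that restriction. The optimality conditions give an $s$–$t$ flow $0\le f\le c$ with $f=c$ where $\rho<0$ and $f=0$ where $\rho>0$. Decompose $f$ into paths $R$ with amounts $f_R$, and cycles. The cycles have zero gain. At least half the variation of a feasible path lies on negative arcs, so
$$\sum_Rf_R\,g(R)\ge Z/2.$$
Let $P_b$ be a positive path through $b$ of least variation. By the definition of $c$,
$$\sum_Rf_R\sum_{a=(b,b')\in R}w(a)\operatorname{var}(P_b)\le\sum_Pz_Pw(P)\le Z.$$
Choose $R$ for which the inner sum is at most $2g(R)$.

Cut $R$ into blocks, closing a block as soon as its weight reaches $\eta$. A lighter remainder may be left. In block $i$, let $b_i$ minimize $\operatorname{var}(P_b)$ among the starting nodes of its arcs. If there are $j$ blocks, then $\sum_{i=1}^j\operatorname{var}(P_{b_i})\le2g(R)/\eta$. With $b_0=s$ and $b_{j+1}=t$, form the walks
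$$Q_i=P_{b_i}[s,b_i]\ R[b_i,b_{i+1}]\ P_{b_{i+1}}[b_{i+1},t],\qquad0\le i\le j.$$
Together they use exactly the arcs of $R,P_{b_1},\dots,P_{b_j}$. Their gains total at least $g(R)$. Since $\operatorname{var}(R)=g(R)$, their variations total at most $3g(R)/\eta$. Hence some $Q_i$ satisfies the required inequality.

An arc $(b,b')$ of a positive path weighs at most $(k(b')-k(b)+2)\eta$. The middle part of $Q_i$ consists of at most one such arc and two parts lighter than $\eta$. Therefore
$$w(Q_i)/\eta\le\big(k(b_i)+1\big)+\big(k(b_{i+1})-k(b_i)+4\big)+\big(k^*-k(b_{i+1})+1\big)<1/\eta.$$
Deleting cycles from $Q_i$ preserves both inequalities. □

### 5.3 Separating the Scales

Fix this $H$ and $\pi$. Let $N=O(m/\eta^2)$ bound the numbers of nodes and arcs of $H$.

The *tags* $z_1<\dots<z_K$ are a very small positive number $z_1$, together with all powers $2^j$ such that some path of $H$ has variation in $(2^{j-1},2^j]$. The variation of a path is within a factor $N$ of its largest $|\rho(a)|$, so $K=O(N\log N)$. Put
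$$h=\lfloor\log K\rfloor+1,\qquad D=\lceil\log\log(16N)\rceil,\qquad\beta=400(h+D)/\eta^2.$$
We take $z_1\le\eta g/(16h)$ for every positive gain $g$ of a path in $H$.

A *tagged walk* is an $s$–$t$ walk divided into a prefix, a core and a suffix. The core is a path. The prefix and suffix have at most $hN$ arcs each, and their nodes other than $s$ and $t$ carry tags. The *cost* of a prefix or suffix arc is $|\rho(a)|$ divided by the tag at its end nearer the core. With $g$ the gain of the core, we require:

- **(T1)** $g>0$, and the core has variation at most $12g/\eta$.
- **(T2)** Tags do not decrease toward the core, and all are at most $\eta g/(16h)$.
- **(T3)** The prefix and the suffix each cost at most $h$.

**Lemma 6** *There is a feasible flow on tagged walks of value at least $(1-13\eta)F$ in which each node of $H$ appears with $O(h/\eta)$ different tags, and is an inner node of cores with $O(\eta^{-1}D^2\log\beta)$ different values of $\lfloor\log g\rfloor$.*

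**Proof:** Let $\phi=(1-5\eta)(1-8\eta)F$ and $w\in W(\phi)$. Let $V_b(z)$ be the least weight of an $s$–$b$ walk of variation at most $z$. It is attained by a path, or is infinite. Define $V'_b(z)$ likewise for $b$–$t$ walks. Both are non-increasing in $z$. We define a few active tags and levels at each node, and then find a light tagged walk that uses only these.

*Active tags.* The *rank* of $z_i$ is the exponent of 2 in $i$, which is less than $h$. Between two tags of equal rank lies one of higher rank. Put $\zeta=\eta/h$ and
$$\Phi_b(z)=V_b(z)-\zeta\operatorname{rank}(z).$$
Call $z$ an *active prefix tag* at $b$ if $V_b(z)\le2$ and $\Phi_b(z)\le\Phi_b(z')$ for all tags $z'<z$. Active suffix tags are defined from $V'_b$ in the same way.

From one active tag to a larger one, neither $V_b$ nor $\Phi_b$ increases, and one of them falls by at least $\zeta$. Indeed, if the rank rises then $\Phi_b$ does, and if the rank falls then $V_b$ does. If the ranks are equal, comparison with an intermediate tag of higher rank shows that $\Phi_b$ does. Since $V_b+\Phi_b\in[-\eta,4]$ at active tags, there are $O(h/\eta)$ of them.

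*Active levels.* Put $\xi=\eta/(D+1)$. Say that $b$ has a *drop* in $[q,q']$ if $\min\{V_b,2\}$ or $\min\{V'_b,2\}$ falls by at least $\xi$ between $\beta^q$ and $\beta^{q'}$. An integer $q$ is an *active level* at $b$ if, for some $0\le d<D$ with $2^d\mid q$, the node has a drop in $[q-2^{d+3},q+2^{d+3}]$. For fixed $d$ these windows cover each unit interval 16 times. So at most $64D/\xi$ levels are active at $b$.

*Candidates.* Some path $P$ of the flow in Lemma 5 has $w(P)\le1-5\eta$. A *candidate* is a subpath $I$ of $P$ with $|I|\ge1$ arcs, together with a path $A$ from $s$ to its first node and a path $B$ from its last node to $t$. Its *size* is
$$\operatorname{var}(I)+|I|\operatorname{var}(P)/N+\beta\operatorname{var}(A)+\beta\operatorname{var}(B).$$
Its *level* is $\lfloor\log_\beta\text{size}\rfloor$ and its *ratio* is $g(I)/\text{size}$. It has *overhead* $x$ if each of $A$ and $B$ weighs at most $x$ more than the part of $P$ it replaces. The whole of $P$ is a candidate with overhead 0 and ratio at least $\eta/6$.

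*Splitting a candidate.* Take a candidate of level $p$, ratio at least $\eta/12$ and overhead $x\le\eta$, and an integer $q\le p$. We claim that it contains a candidate with overhead $x+\xi$, and ratio smaller by at most $4/\beta$, of one of two types:

1. Its size lies in $[\beta^{q-1},\beta^{q+1}]$.
2. Its level lies in $[q,p+1]$, and all its inner nodes have a drop in $[q-3,p+1]$.

Call an inner node $b$ of $I$ a *junction* if
$$V_b(\beta^{q-3})\le w(P[s,b])+x+\xi\quad\text{and}\quad V'_b(\beta^{q-3})\le w(P[b,t])+x+\xi.$$
The given candidate shows that, at $\beta^{p+1}$, both inequalities hold without the term $\xi$. So every inner node that is not a junction has a drop in $[q-3,p+1]$.

The junctions cut $I$ into gaps. Divide the size among the gaps, giving the terms for $A$ and $B$ to the first and last. Make each gap of size at least $\beta^q$ a piece. Group each maximal run of smaller gaps greedily into pieces of size in $[\beta^q,2\beta^q)$ and a smaller remainder. Keep a remainder as a piece only if its size is at least $\beta^{q-1}$.

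There are at most $2\cdot\text{size}/\beta^q$ runs, so the gain discarded is at most $2\cdot\text{size}/\beta$. Connect each new end of a piece by the path that certifies the junction. This adds at most $2\beta^{q-2}$ to its size, an increase by a factor of at most $1+2/\beta$. By averaging, some piece has ratio at least the old ratio minus $4/\beta$. It has type 2 if it is a single large gap, and type 1 otherwise. This proves the claim.

*Choosing the core.* First split $P$, of level $p$, with $q=p-2^D+1$. Every candidate has size at least $\operatorname{var}(P)/N>\beta^{q+1}$, so type 2 occurs. The following statement then holds with $d=D$.

> $(*_d)$ All inner nodes have a drop in a window of length at most $2^d+3$ that contains the candidate's level.

Suppose $(*_{d+1})$ holds. Split with $q$ the largest multiple of $2^d$ not above the current level. Type 2 gives $(*_d)$. With type 1 we stop, and $q$ is active at all inner nodes, because the previous window lies within $3\cdot2^d+2$ of $q$. If we reach $(*_0)$, let $q$ be the candidate's level, which is again active at all inner nodes.

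There are at most $D+1$ splits. The final candidate therefore has overhead $\eta$, ratio at least $\eta/12$, and size in $[\beta^{q-1},\beta^{q+1}]$. Take its subpath as the core. Then (T1) holds and $g\in[\beta^{q-2},\beta^{q+1}]$. The paths $A$ and $B$ have variation at most $12g/(\eta\beta)\le\eta g/(32h)$.

*Tagging the prefix.* Walk backward from the core, starting with $A$ as the current path and with the least tag $z\ge\operatorname{var}(A)$. At a node $b\ne s$, suppose that some smaller tag has smaller $\Phi_b$. Then replace $z$ by a minimizer $z'<z$ of $\Phi_b$, and replace the remaining path by one attaining $V_b(z')$. In either case, give $b$ the current tag and step back one arc.

The weight already traversed, plus the weight of the remaining path, minus $\zeta\operatorname{rank}(z)$, never increases. So the total weight stays at most $w(A)+\eta\le2$, and every tag assigned is active. Each replacement raises the rank, since $V_b(z')\ge V_b(z)$. Hence at most $h$ tags are used, each on part of one path whose variation is at most that tag. This gives (T2) and (T3).

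Treat the suffix symmetrically. The resulting tagged walk weighs at most $w(P)+4\eta<1$.

*The fixed point.* Let $\mathcal Q$ consist of the tagged walks, each with a designated $q$ such that $g\in[\beta^{q-2},\beta^{q+1}]$. This family is finite. An *item* is a node paired with a prefix tag, a suffix tag, or one of these finitely many levels. Let $Y$ consist of the vectors in $[0,1]^{\text{items}}$ whose sums, for each node and each kind of item, obey the bounds on active items proved above. A walk is available if $y=1$ on its tags, and on its level at each inner node of its core.

Each item is active on a closed set of weights, so near any $w$ no further item is active. A partition of unity on $W(\phi)$ thus combines indicator vectors of active sets into a continuous map $y(w)\in Y$ that equals 1 on all items active at $w$. Apply Lemma 4 with $\Gamma(y,w)=\{y(w)\}$. Finally, each level allows $O(\log\beta)$ values of $\lfloor\log g\rfloor$. □

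### 5.4 A Single Scale

In this subsection the network has $O(N)$ nodes and signed arc lengths $\rho$, with no negative cycle. For a node function $\theta$, write
$$\operatorname{var}_\theta(M)=\sum_{a=(b,b')\in M}|\rho(a)+\theta(b)-\theta(b')|.$$
A *family* $X$ is a finite collection of walks, possibly without arcs, carrying positive amounts with total $|X|$. Walks may be split into copies with smaller amounts. Sums over a family are weighted by the amounts.

**Lemma 7** *Let $X$ be a family of paths of variation at most $\delta$, and let $0<\kappa\le1/2$. There are a set $\Theta$ of $O(\kappa^{-1}\log N)$ node functions and a family $X'$ with the following properties.*

1. *The same amounts start and end at each node in $X'$ as in $X$. Neither the load of any arc nor the total length is larger in $X'$.*
2. *Each walk of $X'$ has variation at most $4\delta/\kappa$.*
3. *Each walk of $X'$ is a concatenation $M_1M_2M_3$ with an associated $\theta\in\Theta$. The* defects *$\operatorname{var}(M_1)+\operatorname{var}_\theta(M_2)+\operatorname{var}(M_3)$ sum to at most $3\kappa\delta|X|$.*

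**Proof:** Let $x$ be the arc loads of $X$, and cancel cycles to get an acyclic $y\le x$. Among the path decompositions of $y$ with the given starting and ending amounts, choose $X^*$ maximizing the sum of squared lengths. Its path lengths have absolute value $O(N\delta)$. Divide its paths into classes by length, at the points $\pm\delta((1+\kappa)^j-1)$ for $j\ge0$.

Consider a class with amount $\omega$, loads $y'$ and an interval of width $\lambda$. By linear programming duality, the minimum over $\theta$ of its total $\operatorname{var}_\theta$ is
$$\mu=\max\Big\{\sum_a\rho(a)f(a):\ |f|\le y',\ f\text{ conserved at every node}\Big\}.$$
For an optimal $f$, the acyclic flows $(y'\pm f)/2$ each decompose into paths with half the starting and ending amounts of the class. Their mean lengths differ from the class mean by $\pm\mu/\omega$. This gives a decomposition of the class with the same mean and variance at least $(\mu/\omega)^2$. By the choice of $X^*$, we get $\mu\le\omega\lambda$.

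Put a minimizing $\theta$ for each class in $\Theta$. Every path $Q$ of a class has $\lambda\le\kappa(\delta+|\rho(Q)|)$. Hence the values $\mu$ sum to at most $2\kappa\delta|X|$.

It remains to cut up paths of large variation. Start from $(1-\kappa)X^*+\kappa X$. Lay out the arcs of each path of $X^*$ as consecutive intervals of length $|\rho(a)|$. Cut after every arc that contains a point of a uniformly shifted grid of spacing $\delta/\kappa$. The sections have variation at most $\delta/\kappa+\delta$.

Cut each path of $\kappa X$ at most once, after arc $a$ with probability $(1-\kappa)y(a)|\rho(a)|/(\delta x(a))$. These probabilities sum to at most 1 along the path. Interpret all probabilities as fractions of the amounts. In both families, the amount cut after $a$ is $\kappa(1-\kappa)y(a)|\rho(a)|/\delta$.

We can therefore continue each section that ends at a cut by a final part from $\kappa X$, and precede each section that starts at a cut by an initial part from $\kappa X$. Together with the uncut paths, these walks form $X'$. The parts from $\kappa X$ add at most $\kappa\delta|X|$ to the defects. □

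**Lemma 8** *Suppose no arc enters $s$ or leaves $t$. Let $X$ be a family of $s$–$t$ paths with variation at most 1 and length at most $-\gamma$, where $0<\gamma\le1$. Then a lift of width $(2/\gamma)^{O(1)}\log N$ has an acyclic flow of value at least $(1-\gamma)|X|$, within the loads of $X$, such that every $s$–$t$ path in its support has length at most $-\gamma/4$.*

**Proof:** Normalize $|X|=1$. Set $\kappa=\gamma^2/100$, $\delta=\kappa^2\gamma^3/6400$ and $T=\lfloor2/\delta\rfloor$. Cut each path greedily into $T$ blocks, some possibly empty. A block is a *body* of variation at most $\delta$ followed by at most one further arc.

*Rebuilding the paths.* Before round $j$ we have a family of pairs $(U,P)$. The paths $P$ form $X$, and $U$ is a walk from $s$ to the start of block $j$ of $P$. Let $\tau_P$ be the length of $P$ up to that node, and call $e=\rho(U)-\tau_P$ the *error*. Initially $U$ has no arcs.

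Group the pairs by $\lfloor e/\delta\rfloor$ and $\lfloor\tau_P/\delta\rfloor$. In each group, apply Lemma 7 to the $j$-th bodies. Extend each $U$ by a new walk $M$ that starts at its end. Match the result with a path $P'$ of the group whose body ends where $M$ does, and append the further arc of $P'$. Property 1 makes both matchings possible and keeps the loads within those of $X$.

The error changes by
$$\Delta=\rho(M)+\tau_P-\tau_{P'}-\rho(\text{body of }P').$$
We have $|\Delta|\le5\delta/\kappa$, and the sum of $\Delta$ over a group is at most 0. Writing $e_+=\max\{e,0\}$, we have $(e+\Delta)_+^2\le e_+^2+2e_+\Delta+\Delta^2$. Since $e_+$ varies by at most $\delta$ within a group, the mean of $e_+^2$ rises by at most $50\delta^2/\kappa^2$ per round. It ends at most $\gamma^3/64$. So the final walks have length at most $-3\gamma/4$, except for an amount $\gamma/4$ that we discard.

The defects of all rounds sum to at most $6\kappa$. Discard also the walks of total defect above 1, an amount at most $6\kappa$. Throughout, $|e|\le10/\kappa$, and every initial part of a walk has length $O(1/\kappa)$ in absolute value. There are thus $(2/\gamma)^{O(1)}$ groups, and $(2/\gamma)^{O(1)}\log N$ node functions in all, including the zero function.

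*Assigning labels.* The rounds divide the inner node occurrences of a walk into at most $3T$ consecutive runs, each within one part $M_1$, $M_2$ or $M_3$. Let $\theta$ be the function of that part, taken to be zero for $M_1$ and $M_3$. Give each node $b$ of the run the label $\theta(b)+i\kappa\delta$, with one integer $i$ for the whole run.

Call the label minus the length travelled so far the *surplus*. Choose $i$ so that the run begins with surplus in $[0,\kappa\delta)$. Within the run, the surplus changes in total by at most the defect of the part. All labels are therefore $O(1/\kappa)$ in absolute value, which gives the stated width. Give $s$ the label 0 and $t$ the label $-3\gamma/4$, so that the surplus at $t$ is non-negative.

Let a copy of arc $a$ from label $d$ to label $d'$ cost $\max\{0,d+\rho(a)-d'\}$, which is the fall in surplus. A walk costs at most twice its defect plus $3T\kappa\delta$, so the total cost is at most $18\kappa$. Lemma 1 with $\lambda=\gamma/2$ removes at most $36\kappa/\gamma$ more flow. Every path in the remaining support has length at most $-3\gamma/4+\gamma/2$. The three losses total less than $\gamma$. □

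### 5.5 Putting the Scales Together

**Theorem 9** *Consider any LCMF instance with $m\ge4$ links, one source, one destination and one additive metric with non-negative real values. For every $0<\epsilon\le1/2$, we have $F_r\ge(1-\epsilon)F$ for some*
$$r\le\epsilon^{-O(1)}\log m\,(\log\log m)^3.$$

**Proof:** Take $\eta=1/\lceil20/\epsilon\rceil$ and the flow of Lemma 6. Divide its walks into classes according to the power of two $g_0$ with $g_0\le g<2g_0$.

For one class, form a network from the cores. Redirect their first arcs to start at a new source, and their last arcs to end at a new destination. Its cycles are cycles of $H$, so none is negative. Divide the reduced lengths by $24g_0/\eta$ and apply Lemma 8 with $\gamma=\eta/24$, as (T1) allows. This keeps at least a $1-\eta$ fraction of the class, and every path in the resulting support has gain at least $g_0/4$. The loads of first and last arcs have not increased, so we can attach prefixes and suffixes of the class to this flow.

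In the combined lift, a copy of a node of $H$ is given by a prefix tag, by a suffix tag, or by a class together with a label from Lemma 8. The flow is feasible. Give prefix and suffix arcs their costs from (T3), and all other arcs cost zero. Lemma 1 with $\lambda=2h/\eta$ leaves an acyclic flow of value at least $(1-13\eta)(1-\eta)^2F\ge(1-\epsilon)F$.

Any $s$–$t$ path in its support passes through prefix copies, then through one class, and then through suffix copies. Tags do not decrease toward the class. By (T2), those on the arcs entering and leaving the class are at most $\eta g_0/(8h)$. Hence the prefix and suffix together have variation at most
$$\frac{2h}{\eta}\cdot\frac{\eta g_0}{8h}=\frac{g_0}4.$$
The path therefore has non-negative gain, so the flow is safe.

As a lift of $G$, the width is at most
$$\eta^{-1}\Big(O(h/\eta)+O(\eta^{-1}D^2\log\beta)\cdot\eta^{-O(1)}\log N\Big).$$
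Substituting the values of $N$, $h$, $D$ and $\beta$ gives the bound. □

## 6 Conclusions

A near-optimal length constrained flow must carry some path identity, but much less than a list of paths records. By Theorems 3 and 9, for each fixed $0<\epsilon\le1/2$ the worst case number of header bits is
$$\log\log m+O(\log\log\log m).$$
The lower bound holds with unit lengths and capacities, and the upper bound allows arbitrary real ones. If routers can also recognize the commodity, Theorem 9 routes a $1-\epsilon$ fraction of every demand in a routable demand matrix: apply it to each commodity, with that commodity's link loads as capacities.

We have not removed the factor $(\log\log m)^3$, determined the exponent of $1/\epsilon$, or found the labels efficiently. The exact fraction that a constant number $r\ge2$ of labels can guarantee is also left open.
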